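# Stable Prices in Software as a Service Networks: Sharp Bounds in Terms of Application Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Software as a Service (SaaS) clustering problem, organizations are assigned to capacitated clusters, and an application is paid for on every cluster that needs it. We ask what fraction of the optimal cost can be recovered by *stable* prices, under which no group of organizations pays more than it would cost to serve that group alone. Suppose that enough clusters are available and that every application has at most $\Delta$ users. We prove that the worst-case fraction is

$$\frac{1}{\ln\Delta-\ln\ln\Delta+\gamma+\ln 2-1+o(1)}\qquad(\Delta\to\infty),$$

where $\gamma$ is Euler's constant. Demands, capacities and opening costs may be arbitrary. When opening costs are zero, the fraction is exactly $8/9$, $3/4$ and $2/3$ for $\Delta=2,3,4$. In that setting, for every $\Delta$, a single capacity constraint has the same worst case as arbitrary subset-closed restrictions on who may share a cluster. These results concern existence. Assuming the Small-Set Expansion Hypothesis and $P\ne NP$, no polynomial algorithm guarantees a constant fraction above $1/\Delta$ for any fixed $\Delta\ge2$.

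*Keywords:* Software as a Service, Cost sharing, Approximate core, Integrality gap, Hypergraph partitioning

## 1. Introduction

A SaaS provider saves money by installing an application once for several customers. Because clusters have limited capacity, customers who need the same application cannot always be placed together, and some installations are duplicated. The provider must recover the cost of these duplicates without charging any group so much that it would rather build its own network.

Van der Gaast et al. (2011) introduced the underlying optimization problem, the *SaaS Clustering Problem* (SaaSCP). They identified the overlap between the requests of different organizations as a source of its difficulty, and they suggested cost allocations in the core as a topic for further work. Small examples show that the core can be empty. This leaves a quantitative question that joins their two remarks: *how much of its cost can the provider recover with stable prices, as a function of the overlap?*

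We measure overlap by the largest number $\Delta$ of organizations that request one application, and we study the ratio between the optimal cost and the largest stable revenue. Throughout, the number of available clusters is not a constraint. Our results are the following.

- The worst-case ratio is $\ln\Delta-\ln\ln\Delta+\gamma+\ln2-1$, up to an additive error that tends to zero as $\Delta\to\infty$ (Theorem 5). The upper bound allows arbitrary demands and cluster types. The lower bound needs only unit demands, equal installation costs, one capacity and zero opening costs.
- With zero opening costs, the worst-case ratio is $9/8$, $4/3$ and $3/2$ for $\Delta=2,3,4$. With one cluster type of arbitrary opening cost, it is $2$ for these values of $\Delta$ (Theorem 4).
- With zero opening costs and any $\Delta$, the worst case does not grow if capacity is replaced by an arbitrary subset-closed family of admissible clusters (Theorem 3).
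- With zero opening costs, splitting each application's cost equally recovers at least $1/\Delta$ of the cost. For fixed $\Delta$, no polynomial algorithm guarantees a larger constant, assuming the Small-Set Expansion Hypothesis and $P\neq NP$ (Theorem 1).

Section 2 defines the problem and reviews related work. Section 3 treats its complexity and gives a linear programming formulation. Section 4 proves the upper bound by rounding, and Section 5 constructs matching instances. Section 6 concludes.

## 2. Problem and Related Work

Let $I$ be a finite set of organizations and $K$ a finite set of applications. Organization $i$ requests a nonempty set $K_i\subseteq K$, with demand $d_{ik}>0$ for each $k\in K_i$. Application $k$ has installation cost $c_k\ge0$ and a nonempty set of *users* $U_k=\{i:k\in K_i\}$. The *overlap* of the instance is $\max_k|U_k|$.

There are finitely many cluster types. Type $l$ has capacity $q_l$ and opening cost $e_l\ge0$, and any number of clusters may be opened. The *load* of $S\subseteq I$ is $d(S)=\sum_{i\in S}\sum_{k\in K_i}d_{ik}$. A set is *admissible* if its load is at most the largest capacity. We assume that all singletons are admissible. A nonempty admissible set $S$ has opening and installation costs

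$$e(S)=\min\{e_l:q_l\ge d(S)\},\qquad c(S)=\sum_{k:\,U_k\cap S\ne\emptyset}c_k,$$

and we put $e(\emptyset)=c(\emptyset)=0$.

An *allocation* of $T\subseteq I$ is a partition of $T$ into admissible sets, called clusters. Its cost is the sum of $e(S)+c(S)$ over the clusters. Let $C(T)$ be the least cost of an allocation of $T$, and write $C=C(I)$.

Prices $\pi\in\mathbb R_{\ge0}^I$ are *stable* if $\sum_{i\in T}\pi_i\le C(T)$ for every $T\subseteq I$. Let $P$ be the largest total of a stable price vector. If $C>0$, then $0<P\le C$, and we call $C/P$ the *gap* of the instance. The gap equals $1$ exactly when the core contains a nonnegative vector.

Among instances of overlap at most $\Delta$, denote the supremum of the gap by

- $\Gamma(\Delta)$ for all instances,
- $\Gamma_1(\Delta)$ for instances with one cluster type, and
- $\Gamma_0(\Delta)$ for instances with zero opening costs.

We also use *generalized instances*. These have no demands or opening costs, and their admissible sets form an arbitrary family that contains all singletons and is closed under taking subsets. Such families can express several resource constraints, or rules that keep competitors apart. Let $\Gamma_*(\Delta)$ be the supremum of their gaps. Clearly $\Gamma_0\le\Gamma_*$ and $\Gamma_0\le\Gamma_1\le\Gamma$.

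One operation will be used repeatedly. To *merge at level $Q$* a collection of clusters, unite two of them whenever their combined load is at most $Q$. This never increases the installation cost. If the total load is $D$, the number of clusters that remain is at most

$$\max\{1,\,2D/Q\}. \tag{1}$$

Indeed, if $t\ge2$ clusters remain, averaging over all pairs gives $2D/t>Q$.

### 2.1. Related Work

The gap is a multiplicative version of the cost of stability (Bachrach et al., 2009). Aarts et al. (2023) study the same ratio for covering integer programs. The connection between stable prices and linear programming duality is classical; see Deng et al. (1999) and Jain and Mahdian (2007). Faigle and Kern (1993) study approximate cores of bin packing games, which have no shared installations. With zero opening costs, the SaaSCP is a capacitated hypergraph partitioning problem with the connectivity objective. Papp et al. (2022) prove inapproximability results for balanced versions of that problem.

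Our rounding step is that of Kleinberg and Tardos (2002), a relative of the min-wise hashing of Broder (1997). Chekuri and Ene (2011) show that it loses a logarithmic factor for monotone submodular costs. Applying their argument to each application gives $\Gamma_0(\Delta)=O(\log\Delta)$, which is the best previous bound we know of. A saving of order $\ln\ln$ also appears in Slavík's (1997) analysis of greedy set cover, and the first phase of our analysis exploits the same effect.

Bavarian et al. (2020) and Angel and Spinka (2019) prove optimality results for this kind of sampling, mainly for the probability that two samples disagree. Our value for $\Delta=2$ follows quickly from the disagreement bound and the extremal example in the latter paper. The use of independent random sets in Section 5.3 follows the former.

Lower bounds for sampling do not apply directly to the SaaSCP, because an allocation may use *every* set of small enough load. Lemma 5 removes this obstacle. It is a probabilistic statement in the spirit of the canonical Ramsey theorem of Erdős and Rado (1950). We know of no earlier result that determines the gap in terms of the overlap.

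## 3. Computational Complexity and Linear Programming Formulation

### 3.1. Computational Complexity

The *equal split* charges $\pi_i=\sum_{k\in K_i}c_k/|U_k|$. It is stable, since a group pays at most $c_k$ for each application it needs. With zero opening costs its revenue is $\sum_kc_k\ge C/\Delta$. We show that this guarantee is hard to improve.

For a weighted undirected graph, let $\mu$ be the stationary distribution of the random walk. Let $\omega(S,T)$ be the probability that a stationary step starts in $S$ and ends in $T$. The expansion of $S$ is $1-\omega(S,S)/\mu(S)$.

The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) states that for each $\eta>0$ there is a $\delta>0$ for which the following is NP-hard: distinguish graphs with a set of measure $\delta$ and expansion at most $\eta$ from graphs in which all sets of measure $\delta$ have expansion at least $1-\eta$. We use the following consequence.

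**Expansion gap (Raghavendra et al., 2012, Theorem 3.5).** Assume the Small-Set Expansion Hypothesis. For every sufficiently small $\varepsilon>0$, every integer $t\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following cases.

- *Yes:* the vertices can be partitioned into $t$ sets of measure $1/t$, each of expansion at most $2\varepsilon$.
- *No:* every vertex set $S$ satisfies $\omega(S,S)\le\mu(S)^{1+\varepsilon/4}+\eta$.

In the original statement, the first term in the No case is the Gaussian noise stability at correlation $1-\varepsilon/2$. By hypercontractivity it is at most $\mu(S)^{2/(2-\varepsilon/2)}\le\mu(S)^{1+\varepsilon/4}$.

**Theorem 1.** *Assume the Small-Set Expansion Hypothesis and that polynomial time differs from NP. Fix $\Delta\ge2$ and $\theta>0$. No polynomial algorithm finds stable prices of total at least $(1/\Delta+\theta)C$ on all instances with overlap at most $\Delta$ and zero opening costs.*

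*Proof.* Given a graph as above, make each vertex $i$ an organization of load $\mu(i)$, and let the capacity be $1/t$. If some vertex has larger measure, we are in the No case and can stop.

Draw $v$ from $\mu$, and draw $u_1,\dots,u_\Delta$ by independent steps from $v$. For each possible outcome, create an application with users $u_1,\dots,u_\Delta$ and cost equal to the probability of the outcome. The instance has polynomial size. The cost of an allocation is the expected number of clusters that contain one of $u_1,\dots,u_\Delta$.

In the Yes case, each $u_j$ leaves the part containing $v$ with probability at most $2\varepsilon$. Hence $C\le1+2\Delta\varepsilon$.

In the No case, take an optimal allocation. By (1) we may assume that it has at most $2t$ clusters. For a cluster $S$, let $g_S(v)$ be the probability that a step from $v$ ends in $S$, and let $T_S=\{v:g_S(v)>\varepsilon\}$. Markov's inequality gives $\mu(S\cup T_S)\le2/(\varepsilon t)$. Therefore

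$$\mathbb E\,g_S(v)^2\le\varepsilon\mu(S)+\omega(T_S,S)\le\varepsilon\mu(S)+\Big(\frac{2}{\varepsilon t}\Big)^{1+\varepsilon/4}+\eta .$$

Sum over the clusters. If $t$ is chosen large and then $\eta$ small, the probability that $u_1$ and $u_2$ share a cluster is at most $2\varepsilon$. The number of clusters met is at least $\Delta$ minus the number of pairs that share a cluster, so $C\ge\Delta-\Delta^2\varepsilon$.

Stable prices total at most $C$. For small $\varepsilon$ we have $(1/\Delta+\theta)(\Delta-\Delta^2\varepsilon)>1+2\Delta\varepsilon$, so the total returned by the algorithm would distinguish the two cases. □

### 3.2. On a Set Partitioning Formulation

A *fractional partition* assigns weights $x_S\ge0$ to the admissible sets so that $\sum_{S\ni i}x_S=1$ for every $i\in I$. Write

$$e(x)=\sum_Sx_Se(S),\qquad c(x)=\sum_Sx_Sc(S).$$

Weights with $\sum_{S\ni i}x_S\ge1$ for every $i$ can be *trimmed* to a fractional partition. To do so, take each $i$ in turn and move its excess weight from sets $S\ni i$ to the sets $S\setminus\{i\}$. Neither $e(x)$ nor $c(x)$ increases.

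**Lemma 1.** *In ordinary and generalized instances, $P$ is the minimum of $e(x)+c(x)$ over all fractional partitions $x$.*

*Proof.* Prices are stable if and only if $\sum_{i\in S}\pi_i\le e(S)+c(S)$ for every admissible $S$. The dual of maximizing revenue under these constraints minimizes $e(x)+c(x)$ subject to $x\ge 0$ and $\sum_{S\ni i}x_S\ge1$. Trimming gives the claim. □

The gap is therefore also the integrality gap of the set partitioning formulation of the SaaSCP.

## 4. Rounding Algorithm

We now convert a fractional partition into an allocation. Since an optimal fractional partition need not be easy to find, the bounds below do not conflict with Theorem 1.

### 4.1. Terminology

Fix a fractional partition $x$.

- *Arrivals.* Each set $S$ arrives at the times of an independent Poisson process of rate $x_S$.
- *Pieces.* When $S$ arrives, those of its members that belong to no earlier arrival form a *piece* with *parent* $S$. Empty pieces are discarded.
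- *Counts.* For $U\subseteq I$, let $G(U)$ be the expected number of pieces that meet $U$, and let $W(U)=\sum_{S\cap U\ne\emptyset}x_S$.

Each organization joins a piece after an exponential time of mean $1$, and organization $i$ has parent $S\ni i$ with probability $x_S$. The pieces form an allocation. Its expected installation cost is $\sum_kc_kG(U_k)$, whereas $c(x)=\sum_kc_kW(U_k)$. Our task is thus to compare $G(U)$ with $W(U)$.

From now on we write $L=\ln\Delta$.

### 4.2. Basic Algorithm

Fix a nonempty set $U$ with $|U|\le\Delta$. Put $W=W(U)\ge1$, $p=1/W$ and $s=1-p$.

The arrivals that meet $U$ are independent and identically distributed, and each contains a given member of $U$ with probability $p$. Let $R_n$ be the part of $U$ missed by the first $n$ of them. The processes start afresh after the $n$th such arrival, so

$$G(U)\le n+\mathbb E\,G(R_n),\qquad \mathbb E|R_n|=|U|s^n. \tag{2}$$

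**Lemma 2.** *For every integer $n\ge0$,*

$$G(U)/W\le np+\ln(1+\Delta ps^n)+\gamma .$$

*Proof.* Let $R\subseteq U$, and let $\tau_i$ be the time at which $i$ joins a piece. An arrival of $S$ at time $t$ creates a piece meeting $R$ exactly when some member of $S\cap R$ has not been placed before time $t$. Hence

$$G(R)=\sum_Sx_S\int_0^\infty\Pr[\tau_i\ge t\text{ for some }i\in S\cap R]\,dt .$$

The events $\{\tau_i<t\}$ are increasing in the independent indicators of which sets have arrived before time $t$. Such events are positively correlated (Harris, 1960). With $j=|S\cap R|$, the integral is therefore at most

$$\int_0^\infty\big(1-(1-e^{-t})^j\big)\,dt=\sum_{a=1}^j\frac1a\le\ln(1+j)+\gamma .$$

Only sets meeting $U$ contribute. Their total weight is $W$, and $\sum_Sx_S|S\cap R|=|R|$. Jensen's inequality gives

$$G(R)\le W\big(\ln(1+p|R|)+\gamma\big).$$

Substitute this in (2) and apply Jensen's inequality once more. □

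For large $\Delta$, define $b=(L-3\ln L-2)/2$ and

$$\kappa=L-\ln b+\gamma-1+\frac1L=L-\ln L+\gamma+\ln2-1+O\Big(\frac{\ln L}{L}\Big).$$

In particular, $L-\ln L\le\kappa\le L$ for large $\Delta$.

**Lemma 3.** *For all sufficiently large $\Delta$, every fractional partition and every $U$ with $|U|\le\Delta$ satisfy $G(U)\le\kappa W(U)$.*

*Proof.* If $p=1$, use Lemma 2 with $n=1$. If $\Delta p\le L$, use it with $n=0$. Both bounds are below $\kappa$.

Otherwise let $\lambda=-\ln(1-p)$ and $n=\lceil\lambda^{-1}\ln(\Delta p/L)\rceil$, so that $\Delta ps^n\le L$. Since

$$\lambda=\sum_{j\ge1}\frac{p^j}{j}\ge\sum_{j\ge1}\frac{p^j}{2^{j-1}}=\frac{p}{1-p/2},$$

Lemma 2 gives

$$\begin{aligned}
\frac{G(U)}W&\le p+\Big(1-\frac p2\Big)\ln\frac{\Delta p}{L}+\ln(1+L)+\gamma\\
&\le L+\gamma+\frac1L+\ln p+p-\frac p2\ln\frac{\Delta p}{L}.
\end{aligned}$$

If $p\le L^{-2}$, this is at most $L-2\ln L+2\le\kappa$. If $p>L^{-2}$, then $\ln(\Delta p/L)\ge L-3\ln L$. The last three terms then sum to at most $\ln p-bp\le-\ln b-1$, which gives the bound $\kappa$. □

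### 4.3. Opening Costs

The basic algorithm may open too many clusters, or expensive ones. We show that this can be repaired without changing the constant term in $\kappa$.

Call a random allocation an *$(\alpha,\beta)$-rounding* of $x$ if its expected installation cost is at most $\alpha c(x)$ and its expected opening cost is at most $\beta e(x)$. In this subsection the overlap is at most $\Delta$, and $\Delta$ is large.

**Lemma 4.** *Every fractional partition has*

*(a) a $\big(\kappa/(1-\varepsilon),\,8/\varepsilon\big)$-rounding for each $0<\varepsilon\le1/2$;*

*(b) a $\big(\kappa+1/L,\;L+\ln L+16\big)$-rounding.*

*Proof.* (a) The sets with $e(S)>e(x)/\varepsilon$ have total weight at most $\varepsilon$. Delete them, divide the other weights by $1-\varepsilon$, and trim. The result is a fractional partition $y$ with

$$c(y)\le\frac{c(x)}{1-\varepsilon},\qquad e(y)\le\frac{e(x)}{1-\varepsilon}\le\frac{e(x)}\varepsilon,$$

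and every set in its support has $e(S)\le e(x)/\varepsilon$. Run the basic algorithm on $y$. Lemma 3 gives the required bound on the installation cost.

Pieces whose parents have zero opening cost are free to open. For an integer $h$, let $\mathcal S_h$ consist of the sets in the support of $y$ with $2^{h-1}<e(S)\le2^h$. If $\mathcal S_h$ is nonempty, let $Q_h$ be the largest load of a member, and merge at level $Q_h$ all pieces with parents in $\mathcal S_h$. Each resulting cluster is admissible and has opening cost at most $2^h$.

The expected total load of these pieces is $\sum_{S\in\mathcal S_h}y_Sd(S)\le Q_h\sum_{S\in\mathcal S_h}y_S$. By (1), the expected opening cost is at most

$$\sum_{h:\,\mathcal S_h\ne\emptyset}2^h\Big(1+2\sum_{S\in\mathcal S_h}y_S\Big)\le\frac{4e(x)}\varepsilon+4e(y)\le\frac{8e(x)}\varepsilon .$$

(b) Run the basic algorithm on $x$ until time $T=L+\ln L$, and open the pieces formed so far. Their expected opening cost is at most $Te(x)$, and their expected installation cost is at most $\kappa c(x)$.

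Serve the remaining organizations by restricting to them an independent allocation from part (a) with $\varepsilon=1/2$. This adds at most $16e(x)$ to the expected opening cost. It installs application $k$ at most once for each remaining user, and the expected number of such users is at most $\Delta e^{-T}=1/L$. Since $\sum_kc_k\le c(x)$, the expected additional installation cost is at most $c(x)/L$. □

**Theorem 2.** *As $\Delta\to\infty$, we have $\Gamma(\Delta)\le\kappa+O(\ln L/L)$.*

*Proof.* Let $x$ be an optimal fractional partition. With $\varepsilon=16/L$, Lemma 4(a) gives a $(\kappa+32,\,L/2)$-rounding. Use it with probability $\theta=6\ln L/L$, and otherwise use the rounding of Lemma 4(b).

The installation factor of this mixture is at most $\kappa+1/L+32\theta$. Its opening factor is at most

$$L+\ln L+16-\frac{\theta L}2=L-2\ln L+16\le\kappa .$$

Some allocation therefore costs at most $(\kappa+1/L+32\theta)P$. □

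## 5. Worst-Case Instances

### 5.1. Capacity Simulates Arbitrary Restrictions

Write $[N]=\{1,\dots,N\}$. Suppose that the $r$-subsets of $[N]$ are partitioned into classes. Call $Z\subseteq[N]$ *good* if, whenever a class has members contained in $Z$, all those members have a common element. The next lemma shows that if the classes are small, then almost every set of a fixed size is good, however the classes were chosen.

**Lemma 5.** *Let $1\le r\le M<n\le N$ and $N\ge2r^2$. Suppose that each class contains at most a fraction $\sigma$ of the $r$-subsets of $[N]$. A uniformly random $M$-subset $Z$ of $[N]$ fails to be good with probability at most*

$$2\sigma n^{2r}+\frac{rM^{r+1}}{n}.$$

*Proof.* Choose a uniform $n$-subset $Y$ of $[N]$, and then a uniform $M$-subset $Z$ of $Y$.

Two independent uniform $r$-subsets of $[N]$ lie in the same class with probability at most $\sigma$. They are disjoint with probability at least $1-r^2/N\ge1/2$. A uniformly random disjoint pair therefore lies in one class with probability at most $2\sigma$. Hence, except with probability $2\sigma n^{2r}$:

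(i) any two $r$-subsets of $Y$ in the same class intersect.

For each class with a member inside $Y$, choose one such member as its representative, in a way that depends only on $Y$. For an $r$-set $A\subseteq Y$, let $T(A)$ be the representative of its class.

Given $Y$ and the event $A\subseteq Z$, the set $Z\setminus A$ is a uniform $(M-r)$-subset of $Y\setminus A$. It meets $T(A)$ with probability at most $r(M-r)/(n-r)\le rM/n$. Summing over $A$, the expected number of $r$-sets $A\subseteq Z$ for which $Z\setminus A$ meets $T(A)$ is at most $\binom Mr rM/n$. Hence, except with probability $rM^{r+1}/n$:

(ii) $Z\cap T(A)\subseteq A$ for every $r$-set $A\subseteq Z$.

Suppose that (i) and (ii) hold, and consider a class with representative $T$ and with a member inside $Z$. By (i), the set $Z\cap T$ is nonempty. By (ii), it is contained in every member of the class that lies inside $Z$. Thus $Z$ is good. □

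**Theorem 3.** *For every $\Delta$ we have $\Gamma_0(\Delta)=\Gamma_*(\Delta)$. Moreover, this supremum is approached by instances with one capacity, zero opening costs and $d_{ik}=1$ for all requests.*

*Proof.* Take a generalized instance of overlap at most $\Delta$, with optimal cost $C>0$ and largest stable revenue $P$. Choose an optimal fractional partition $x$ that is a vertex of the feasible region, and hence rational. Let $r$ be a common denominator of its entries.

List each set $S$ exactly $rx_S$ times, obtaining $S_1,\dots,S_M$. For each organization $i$, the set $A_i=\{j:i\in S_j\}$ is an $r$-subset of $[M]$.

*Construction.* Let $N$ be large, and let $\Phi$ be the set of injections $\varphi:[M]\to[N]$. The new organizations are the $r$-subsets of $[N]$. For each old application $k$ and each $\varphi\in\Phi$, create an application $(k,\varphi)$ with cost $c_k$ and users $\{\varphi(A_i):i\in U_k\}$. The overlap is still at most $\Delta$.

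Give every request demand $1$. By symmetry, all new organizations have the same load. Choose the capacity so that a cluster holds exactly $\binom{N-1}{r-1}$ organizations, a fraction $r/N$ of the total. Let $C'$ and $P'$ be the optimal cost and the largest stable revenue of the new instance.

*Revenue.* For each $z\in[N]$, the family of organizations containing $z$ is admissible. Giving each of these families weight $1/r$ yields a fractional partition. The family of $z$ needs application $(k,\varphi)$ exactly when $z=\varphi(j)$ for some $j$ with $S_j\cap U_k\ne\emptyset$. By Lemma 1,

$$P'\le|\Phi|\sum_kc_k\,\frac{|\{j:S_j\cap U_k\ne\emptyset\}|}{r}=|\Phi|P .$$

*Cost.* Take any allocation of the new instance. Apply Lemma 5 to its clusters, with $\sigma=r/N$ and $n=\lfloor N^{1/(2r+1)}\rfloor$. As $N\to\infty$, the set $\varphi([M])$ is good for a fraction $1-o(1)$ of the injections, uniformly over all allocations.

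Fix such a $\varphi$, and group the old organizations $i$ according to the cluster that contains $\varphi(A_i)$. Within one group, the sets $A_i$ have a common element $j$. The group is therefore a subset of $S_j$ and is admissible in the old instance.

These groups form an allocation of the old instance. Its cost is exactly what the new allocation pays for the applications $(k,\varphi)$, $k\in K$. That amount is thus at least $C$, and summing over $\varphi$ gives $C'\ge(1-o(1))|\Phi|C$.

It follows that $C'/P'\ge(1-o(1))\,C/P$. □

**Remark 1.** The bound on $C'$ uses only that $\sigma n^{2r}\to0$. It therefore still holds if the provider's clusters are any fixed multiple larger than those available to groups that leave.

### 5.2. Small Overlap

**Theorem 4.** *We have*

$$\Gamma_0(2)=\frac98,\qquad\Gamma_0(3)=\frac43,\qquad\Gamma_0(4)=\frac32 .$$

*For every $\Delta\ge1$ we have $\Gamma_1(\Delta)=\max\{2,\Gamma_0(\Delta)\}$.*

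*Proof.* *Upper bounds on $\Gamma_0$.* We use the notation of Section 4.2. It suffices to bound $G(U)/W=(1-s)G(U)$.

Taking $n=1$ in (2), and using $G(R)\le|R|$, gives

$$G(U)\le1+|U|s. \tag{3}$$

Hence $G(U)/W\le(1-s)(1+\Delta s)$. This is at most $9/8$ for $\Delta=2$ and at most $4/3$ for $\Delta=3$. For $\Delta=4$ it equals

$$\tfrac32-\tfrac12(4s-1)(2s-1),$$

which is at most $3/2$ unless $1/4<s<1/2$.

In that remaining range, we claim that $G(R)\le1+2s(|R|-1)$ for every $R\subseteq U$. This is clear for $|R|\le1$. For $|R|\ge2$, apply (3) to $R$ and use $W(R)\le W$ to obtain $G(R)\le1+|R|s\le1+2s(|R|-1)$.

Now (2) with $n=1$ gives $G(U)\le2+2s(4s-1)$. Therefore

$$\frac{G(U)}W\le(1-s)(2-2s+8s^2)=\tfrac32-\tfrac12(4s-1)(1-2s)^2\le\tfrac32 .$$

*Lower bounds on $\Gamma_0$.* For $\Delta=2$, take four organizations of equal load and one application of cost $1$ for each pair. Let a cluster hold three organizations. Every allocation separates at least three pairs, so $C\ge9$. Giving weight $1/3$ to each of the four triples shows that $P\le8$.

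For $\Delta=3,4$, take one application of cost $1$ with $\Delta$ users of equal load, and let a cluster hold $\Delta-1$ of them. Then $C=2$ and $P=\Delta/(\Delta-1)$.

*One cluster type.* Let the capacity be $q$, and let $x$ be an optimal fractional partition. By the definition of $\Gamma_0$ and Lemma 1, some allocation has installation cost at most $\Gamma_0(\Delta)c(x)$. Merge it at level $q$. Since $\sum_{S\neq\emptyset}x_S\ge\max\{1,d(I)/q\}$, inequality (1) bounds the opening cost by $2e(x)$. Hence $\Gamma_1\le\max\{2,\Gamma_0\}$.

Conversely, take $B+1$ organizations of load $1$, each with a private application of cost zero. Let the capacity be $B$ and the opening cost be $1$. The gap is $2B/(B+1)$, which tends to $2$. □

The graph partitioning instances in the hardness proof of van der Gaast et al. (2011) have overlap $2$ and zero opening costs. For these instances, stable prices can thus always recover $8/9$ of the cost, and this is tight. Under the assumptions of Theorem 1, polynomial algorithms for overlap $2$ cannot guarantee any constant above $1/2$.

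### 5.3. Large Overlap

**Theorem 5.** *As $\Delta\to\infty$, each of $\Gamma(\Delta)$, $\Gamma_1(\Delta)$, $\Gamma_0(\Delta)$ and $\Gamma_*(\Delta)$ equals*

$$\ln\Delta-\ln\ln\Delta+\gamma+\ln2-1+O\Big(\frac{\ln\ln\Delta}{\ln\Delta}\Big).$$

*The lower bound holds for instances with unit demands, equal installation costs, one capacity and zero opening costs.*

*Proof.* By Theorems 2 and 3, it remains to bound $\Gamma_*(\Delta)$ from below. We use generalized instances with equal installation costs, a property that the construction in Theorem 3 preserves.

Fix integers $w\ge2$ and $r\ge1$, and put $M=wr$, $p=1/w$ and $s=1-p$. The organizations are the $r$-subsets of $[M]$. A family of organizations is admissible if its members have a common element. For each ordered $\Delta$-tuple of organizations, with repetitions allowed, create an application used by the members of the tuple and costing $\binom Mr^{-\Delta}$.

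The installation costs sum to $1$. For each $j\in[M]$, give weight $1/r$ to the family of organizations containing $j$. This fractional partition shows that $P\le M/r=w$.

Consider any allocation, and let $\alpha_1\ge\alpha_2\ge\cdots$ be the fractions of the organizations in its clusters. Its cost is

$$\sum_j\phi(\alpha_j),\qquad\text{where }\phi(\alpha)=1-(1-\alpha)^\Delta .$$

For $t\le M$, all organizations in any $t$ clusters meet some fixed $t$-subset of $[M]$. Therefore

$$\sum_{j\le t}\alpha_j\le1-\frac{\binom{M-t}r}{\binom Mr}=\sum_{j\le t}\beta_j,\qquad\text{where }\beta_j=\frac{\binom{M-j}{r-1}}{\binom Mr}.$$

The $\beta_j$ are nonincreasing and sum to $1$. After padding with zeros, $\beta$ thus majorizes $\alpha$. Since $\phi$ is concave and $\phi(0)=0$, Karamata's inequality gives $C\ge\sum_j\phi(\beta_j)$.

Let $r\to\infty$ with $w$ fixed. Then $\beta_j\to ps^{j-1}$ for each $j$. With $\lambda=-\ln s$, Fatou's lemma gives

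$$\begin{aligned}
\Gamma_*(\Delta)&\ge p\sum_{j\ge0}\big(1-(1-ps^j)^\Delta\big)\\
&\ge p\int_0^\infty\big(1-\exp(-\Delta pe^{-\lambda t})\big)\,dt\\
&=\frac p\lambda\int_0^{\Delta p}\frac{1-e^{-u}}u\,du\;\ge\;\frac p\lambda\big(\ln(\Delta p)+\gamma\big).
\end{aligned}$$

The second step uses $1-a\le e^{-a}$ and the monotonicity of the integrand. The last step uses the identity

$$\int_0^z\frac{1-e^{-u}}u\,du=\ln z+\gamma+\int_z^\infty\frac{e^{-u}}u\,du .$$

Finally, choose $w=\lceil L/2\rceil$. Then

$$\frac p\lambda=1-\frac1L+O(L^{-2}),\qquad\ln(\Delta p)=L-\ln L+\ln2+O(L^{-1}).$$

Multiplying gives $\Gamma_*(\Delta)\ge L-\ln L+\gamma+\ln2-1-O(\ln L/L)$. □

## 6. Conclusion

When enough clusters are available, the overlap alone bounds how much a SaaS provider must lose by charging stable prices. We determined the worst-case ratio of cost to revenue up to a vanishing additive error as the overlap grows. For overlap $2$, $3$ and $4$ we determined it exactly, both with zero opening costs and with one cluster type. Under standard hardness assumptions, the best prices are out of reach of polynomial algorithms: roughly $1/\ln\Delta$ of the cost is always recoverable, but no constant above $1/\Delta$ can be guaranteed efficiently.

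We have not determined $\Gamma_0(\Delta)$ exactly for $\Delta\ge5$. By Theorem 3, this question can be studied without capacities, and it is natural to ask whether the basic algorithm of Section 4.2 is worst-case optimal for every $\Delta$. Exact values for small overlap and several cluster types also remain open. Finally, the instances of Theorem 3 are very large, and the gap may be much smaller in networks of practical size.
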